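\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the Thompson Sampling Regret Bound\\
for Complex Online Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Thompson sampling with a finite prior in stochastic bandits where
one action may reveal information about others. Gopalan, Mannor and Mansour
bounded its number of suboptimal plays by a constant plus the value of an
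optimization problem over lattice paths. We give a short proof of their
theorem. Its probabilistic part is the convergence of a single series, which
follows from Bayes' rule and the strong law of large numbers. The proof needs
no concentration inequality and no lower bound on either the posterior mass of
the true model or the number of optimal plays. It keeps the original
logarithmic threshold and gives the bound for all horizons simultaneously.
One constraint of the optimization problem is misquantified in the original
statement. We use the form that the original argument produces, and show by
example that the printed form is false.
\end{abstract}

\section{Introduction}

In a complex bandit problem, a single unknown parameter governs the feedback
from all actions. A learner who selects a subset of arms, for example, also
learns about the subsets that overlap it. Thompson sampling \cite{Thompson}
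exploits such coupling automatically: it draws a parameter from the current
posterior and acts as though the draw were true.

Gopalan, Mannor and Mansour \cite[Theorem~1]{GMM} quantified the benefit for
an arbitrary finite prior that gives positive mass to the truth. With high
probability, the number of suboptimal plays in $T$ rounds is at most
$\mathsf{B}+\mathsf{C}(\log T)$. Here $\mathsf{B}$ does not depend on $T$, and
$\mathsf{C}(\log T)$ measures how long one can keep playing suboptimal actions
before all of them have been ruled out.

Their proof has several stages. A self-normalized deviation inequality defines
an event on which the data are well behaved. On this event the posterior mass
of the truth is bounded below, and a recursion then controls an exponential
moment of the number of optimal plays. This disposes of the wrong models that
the optimal action can refute. The other wrong models need a second argument,
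with a sequence of stopping times, play counts frozen at those times, and a
bound on the draws that occur after each of them.

We replace these stages by one computation. Instead of following the whole
posterior, we look only at the model that is drawn. The reciprocal of its
likelihood ratio has conditional mean at most a constant times the probability
of an optimal play. Weighting this inequality by a negative power of the number
of optimal plays gives a convergent series. The fact that its terms tend to zero
handles both kinds of wrong model at once, and what remains is a deterministic
count. The complete proof is Appendix~\ref{app:main}.

\medskip
\noindent{\bf Related Work:} The closest work is \cite{GMM}, and we know of no
other proof of its theorem. From that paper we keep the likelihood-ratio
weights, their comparison with cumulative Kullback--Leibler (KL) divergence,
and the ordering of actions by time of elimination. None of its lemmas is
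assumed. The extension to Markov decision processes and more general priors
\cite{GM} also relies on self-normalized inequalities and on a lower bound for
the posterior probability of acting optimally.

The idea of charging unwanted draws to plays of the optimal arm, and then
summing over those plays, is due to Agrawal and Goyal \cite[Lemma~1]{AG} for
independent arms; see also Bubeck and Liu \cite{BL}. Our series adapts it to a
general likelihood. Liu and Li \cite{LL} use a related fact, that the reciprocal
of the posterior mass of the truth is a martingale. Their identity comes from
averaging over the next observation, whereas ours comes from averaging over the
next draw. Almost-sure arguments have been used for independent arms \cite{FG},
for finite sets of particles \cite{ZHCW}, and for a profile-likelihood variant
of Thompson sampling \cite{Wang}. These works concern bounds other than the
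path-based one studied here.

\section{Setup and Notation}

We work in the abstract model of \cite{GMM}, which contains their model with
basic arms. It consists of a parameter set $\Theta$, an action set $\cA$, an
observation set $\cY$, a likelihood $l(y;a,\theta)$ and a reward function
$h:\cY\to\mathbb{R}$. The true parameter $\theta^*$ is fixed. Given the past and
the action $A_t$ of round $t$, the observation $Y_t$ has law
$l(\cdot\,;A_t,\theta^*)$, and the reward is $h(Y_t)$. For each $\theta$, fix an
action $a^*(\theta)$ that maximizes $\sum_y h(y)\,l(y;a,\theta)$, and write
$a^*:=a^*(\theta^*)$.

\begin{algorithm}[ht]
\caption{Thompson Sampling}\label{alg:ts}
Start from a prior $\pi_0=\pi$ on $\Theta$. In round $t=1,2,\dots$:
\begin{enumerate}
\item Sample $\theta_t\sim\pi_{t-1}$, using fresh randomness.
\item Take the action $A_t=a^*(\theta_t)$ and receive $Y_t$.
\item Set $\pi_t(\theta)\propto\pi_{t-1}(\theta)\,l(Y_t;A_t,\theta)$.
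\end{enumerate}
\end{algorithm}

Let $\cF_t$ be the $\sigma$-algebra generated by $(\theta_i,A_i,Y_i)_{i\le t}$,
and let $N_t$ be the vector of play counts
$N_t(a):=\sum_{i\le t}\mathbf{1}\{A_i=a\}$. Number the actions other than $a^*$
as $1,\dots,K$, where $K:=|\cA|-1$, and put $a^*$ last. We write $e^{(j)}$ for
the unit vector of action $j$ and $\succeq$ for the coordinatewise order.

The marginal KL divergences of a model $\theta$ form the nonnegative vector
\[
D_\theta(a):=\sum_{y\in\cY} l(y;a,\theta^*)
\log\frac{l(y;a,\theta^*)}{l(y;a,\theta)},\qquad a\in\cA .
\]
We call $\ip{N_t}{D_\theta}$ the \emph{loss} of $\theta$ at time $t$. For
$a\ne a^*$, put
\[
S_a':=\{\theta\in\Theta:\ a^*(\theta)=a,\ D_\theta(a^*)=0\},\qquad
\phi_a(z):=\min_{\theta\in S_a'}\ip{z}{D_\theta},
\]
with $\min\emptyset:=+\infty$. The models in $S_a'$ recommend $a$ and cannot be
refuted by playing $a^*$. Each $\phi_a$ is nondecreasing in every coordinate.

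\section{Regret Performance: Overview}

This section is an informal guide to the proof. Let $W_t(\theta)$ be the
likelihood ratio of $\theta$ to $\theta^*$ after $t$ rounds. The algorithm draws
$\theta$ with probability proportional to $\pi(\theta)W_{t-1}(\theta)$. When we
average $1/W_{t-1}(\theta_t)$ over the draw, the weights therefore cancel, and we
are left with $\pi_{t-1}(\theta^*)/\pi(\theta^*)$. Up to a constant factor, this
is at most the chance of playing $a^*$. By the law of large numbers,
$\log(1/W_t(\theta))$ is roughly the loss of $\theta$. Since
$\sum_m m^{-1-\epsilon}<\infty$, these observations lead to
\[
\sum_{t\ge1}
\frac{\exp\big((1-\epsilon)\ip{N_{t-1}}{D_{\theta_t}}\big)}
     {(1+N_{t-1}(a^*))^{1+\epsilon}}<\infty
\qquad\text{almost surely.}
\]

If $D_{\theta_t}(a^*)>0$, the numerator is at least exponential in
$N_{t-1}(a^*)$ and the denominator is polynomial. The term is then bounded away
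from zero, however often $a^*$ has been played. If the loss of $\theta_t$ is at
least $\frac{1+\epsilon}{1-\epsilon}\log t$, the term is at least $1$. Each case
can thus occur only finitely often. From then on, a suboptimal action $a$ can be
played only while $\phi_a(N_{t-1})$ is below the logarithmic threshold. The
optimization problem of the next section bounds the length of any sequence of
plays that obeys this rule.

\section{Regret Performance: Formal Results}

\begin{assumption}[Finite action and observation sets]\label{ass:finite}
$\cA$ and $\cY$ are finite.
\end{assumption}

\begin{assumption}[Finite prior that includes the truth]\label{ass:prior}
$\Theta$ is finite, $\theta^*\in\Theta$, $\pi(\theta^*)>0$, and
$l(y;a,\theta)>0$ for all $y,a,\theta$.
\end{assumption}

\begin{assumption}[No tie for the optimum]\label{ass:unique}
Under $\theta^*$, every action $a\neq a^*$ has a strictly smaller mean reward
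than $a^*$.
\end{assumption}

These are the hypotheses of \cite{GMM}, except that of their condition
$\Gamma\le l\le1-\Gamma$ we use only positivity. Given $\epsilon\in(0,1)$, put
\[
\lambda_T:=\frac{1+\epsilon}{1-\epsilon}\log T .
\]

\begin{thm}[The regret bound of \cite{GMM}, uniformly in time]\label{thm:main}
Let Assumptions \ref{ass:finite}--\ref{ass:unique} hold, and let
$\delta,\epsilon\in(0,1)$. There is a constant $\mathsf{B}$, depending only on
$\delta$, $\epsilon$, the bandit problem and the prior, such that with
probability at least $1-\delta$, Algorithm~\ref{alg:ts} satisfies
\[
\sum_{a\ne a^*}N_T(a)\le\mathsf{B}+\mathsf{C}(\log T)
\qquad\text{for all }T\ge1 .
\]
Here $\mathsf{C}(\log T)$ is the maximum of $\sum_{k=1}^K z_k(a_k)$ over all
orderings $a_1,\dots,a_K$ of the suboptimal actions and all
$z_1,\dots,z_K\in\mathbb{Z}_+^K\times\{0\}$ such that, for every $k$,
\begin{align}
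&z_i\succeq z_k\ \text{ and }\ z_i(a_k)=z_k(a_k)\quad\text{for all }i\ge k,
 \label{c:freeze}\\
&\phi_{a_k}(z_k)\ge\lambda_T, \label{c:above}\\
&\text{if }z_k\ne0,\text{ then }\phi_{a_k}(z_k-e^{(j)})<\lambda_T
 \text{ for some $j$ with }z_k(j)\ge1. \label{c:below}
\end{align}
\end{thm}

\noindent{\em Remark (the quantifier in \eqref{c:below}):} The statement in
\cite{GMM} prints the strict inequality for \emph{every} $j\le K$. Read
literally, that statement is false. Appendix~\ref{app:printed} gives one bandit
for which the printed constraints cannot be met, and another for which they can
be met but the bound fails.

Constraint \eqref{c:below} is what the proof in \cite{GMM} yields. There $z_k$ is
the first point of a lattice path at which \eqref{c:above} holds, so the strict
inequality is available only for the last step of the path, if there is one.
(By \eqref{c:above}, $z_k=0$ occurs only if $S_{a_k}'=\emptyset$ or $T=1$.) We have
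also made explicit that the $a_k$ are distinct and that $z_k(j)\ge1$. These two
requirements shrink the feasible set, and so can only strengthen the theorem.

\medskip
The applications in \cite{GMM} rest on two estimates of $\mathsf{C}(\log T)$.
Both hold under \eqref{c:below}, so the correction costs nothing. We record them
next and prove them in Appendix~\ref{app:applications}.

\subsection{Subsets of Arms with Full Feedback}

Consider $\mathsf{N}$ independent Bernoulli arms with means
$\mu_1\le\dots\le\mu_{\mathsf{N}}$. An action is a set of $M<\mathsf{N}$ arms. The
learner observes their outcomes and earns their sum. Let
$\Theta\subset(0,1)^{\mathsf{N}}$ be a finite set that contains $\theta^*=\mu$, and
write $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

\begin{corollary}[cf.\ {\cite[Corollary~1]{GMM}}]\label{cor:subsets}
If $\mu_{\mathsf{N}-M}<\mu_{\mathsf{N}-M+1}$, then Theorem~\ref{thm:main} applies with
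\[
\mathsf{C}(\log T)\le\sum_{i=1}^{\mathsf{N}-M}
\left\lceil\frac{\lambda_T}{\mathrm{kl}(\mu_i,\mu_{\mathsf{N}-M+1})}\right\rceil .
\]
\end{corollary}

\subsection{Regret Improvement from Coupled Actions}

\begin{proposition}[cf.\ {\cite[Proposition~2]{GMM}}]\label{prop:coupled}
Let $\Delta>0$ and $L\in\{1,\dots,K\}$. Suppose that for each $a\ne a^*$ and
$\theta\in S_a'$, we have $D_\theta\ge\Delta$ on at least $L$ suboptimal actions,
one of which is $a$. Then
$\mathsf{C}(\log T)\le(|\cA|-L)\lceil\lambda_T/\Delta\rceil$.
\end{proposition}

Once $\lambda_T\ge\Delta$, this implies the estimate
$2(|\cA|-L)\lambda_T/\Delta$ that \cite{GMM} applies to MAX feedback.

\section{Discussion \& Future Work}

The regret bound follows from a property of the draws alone. After finitely many
rounds, Thompson sampling draws only models that agree with the truth on the
optimal action and have at most logarithmic loss. The constant $\mathsf{B}$ is a
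quantile of the time at which this behavior sets in. Like the original theorem,
ours makes no claim about the size of $\mathsf{B}$, and estimating it would
require tail bounds in place of the strong law. It would also be interesting to
treat continuous priors in this way. That would need a substitute for
$\pi(\theta^*)>0$ and a law of large numbers uniform in $\theta$.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

As usual, we generate the observations in advance. The $n$-th play of action $a$
returns $Q_a(n)$, where the variables $Q_a(n)\sim l(\cdot\,;a,\theta^*)$ are
independent of each other and of the algorithm's randomness. Each round reads an
unused entry, so this gives the process the required law.

\subsection{The models that are drawn}

\begin{lemma}\label{lem:draws}
There is an almost surely finite random time $\tau$ such that
\[
D_{\theta_t}(a^*)=0\quad\text{and}\quad\ip{N_{t-1}}{D_{\theta_t}}<\lambda_t
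\qquad\text{for all }t>\tau .
\]
\end{lemma}

\begin{proof}
Let $W_t(\theta):=\prod_{i\le t}l(Y_i;A_i,\theta)/l(Y_i;A_i,\theta^*)>0$. Bayes'
rule gives $\pi_t(\theta)/W_t(\theta)=\pi(\theta)\,\pi_t(\theta^*)/\pi(\theta^*)$.
Summing over $\theta$, we obtain
\begin{equation}\label{eq:identity}
\E\left[\frac1{W_{t-1}(\theta_t)}\,\middle|\,\cF_{t-1}\right]
=\frac{\pi_{t-1}(\theta^*)}{\pi(\theta^*)}
\le\frac{\PP[A_t=a^*\mid\cF_{t-1}]}{\pi(\theta^*)} .
\end{equation}
Put $m_t:=1+N_{t-1}(a^*)\le t$. This variable is $\cF_{t-1}$-measurable, and along
the rounds with $A_t=a^*$ it takes the values $1,2,\dots$ in turn. Hence, by
\eqref{eq:identity},
\begin{equation}\label{eq:series}
\E\sum_{t\ge1}\frac{m_t^{-1-\epsilon}}{W_{t-1}(\theta_t)}
\le\frac1{\pi(\theta^*)}\,\E\sum_{t\ge1}m_t^{-1-\epsilon}\,\mathbf{1}\{A_t=a^*\}
\le\frac1{\pi(\theta^*)}\sum_{m\ge1}m^{-1-\epsilon}<\infty .
\end{equation}

Next, $-\log W_t(\theta)-(1-\epsilon)\ip{N_t}{D_\theta}
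=\sum_a R_{a,\theta}(N_t(a))$, where
\[
R_{a,\theta}(n):=\sum_{i=1}^n
\log\frac{l(Q_a(i);a,\theta^*)}{l(Q_a(i);a,\theta)}-(1-\epsilon)\,nD_\theta(a).
\]
If $D_\theta(a)=0$, the two likelihoods coincide and $R_{a,\theta}\equiv0$.
Otherwise $R_{a,\theta}(n)/n\to\epsilon D_\theta(a)>0$ almost surely, by the strong
law of large numbers. So these finitely many random walks are almost surely
bounded below. It follows that $\exp((1-\epsilon)\ip{N_t}{D_\theta})$ is at most a
finite random multiple of $1/W_t(\theta)$, uniformly in $t$ and $\theta$. The terms
of the series on the left of \eqref{eq:series} tend to zero almost surely, and
therefore so does
\[
V_t:=m_t^{-1-\epsilon}\exp\big((1-\epsilon)\ip{N_{t-1}}{D_{\theta_t}}\big).
\]

Since $\Theta$ is finite, there is $\kappa\in(0,1]$ such that
$m^{-1-\epsilon}e^{(1-\epsilon)(m-1)D_\theta(a^*)}\ge\kappa$ for all $m\ge1$ and all
$\theta$ with $D_\theta(a^*)>0$. Let $\tau$ be the last $t$ with $V_t\ge\kappa$
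(note that $V_1=1$). For $t>\tau$, the inequality $V_t<\kappa$ forces
$D_{\theta_t}(a^*)=0$. The inequalities $V_t<1$ and $m_t\le t$ give
$\ip{N_{t-1}}{D_{\theta_t}}<\lambda_t$.
\end{proof}

\subsection{Counting the suboptimal plays}

Fix $T$. Given a sequence $b_1,\dots,b_n$ of suboptimal actions, let $x_0:=0$ and
$x_i:=x_{i-1}+e^{(b_i)}$. Call the sequence \emph{admissible} if
$\phi_{b_i}(x_{i-1})<\lambda_T$ for $i=1,\dots,n$.

\begin{lemma}\label{lem:count}
Every admissible sequence has length at most $\mathsf{C}(\log T)$.
\end{lemma}

\begin{proof}
Each $\theta\in S_a'$ has $D_\theta(a)>0$. Otherwise both $a$ and $a^*$ would have
the same mean rewards under $\theta$ as under $\theta^*$, and $a^*(\theta)=a$ would
contradict Assumption~\ref{ass:unique}. Thus $\phi_a(x)\ge\lambda_T$ whenever
$x\succeq0$ and $x(a)$ is large enough. Admissible sequences therefore have
bounded length, and it suffices to consider a longest one, $b_1,\dots,b_n$.

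No action can be appended to it, so $\phi_a(x_n)\ge\lambda_T$ for every
$a\ne a^*$. Let $i(a)$ be the least $i\ge0$ with $\phi_a(x_i)\ge\lambda_T$. Order
the suboptimal actions so that $i(a_1)\le\dots\le i(a_K)$, and put
$z_k:=x_{i(a_k)}$. Then \eqref{c:above} holds, and if $z_k\neq0$, then
\eqref{c:below} holds with $j=b_{i(a_k)}$. Since $\phi_a$ is nondecreasing,
admissibility prevents $a$ from occurring after position $i(a)$. This gives
\eqref{c:freeze}, and also $\sum_k z_k(a_k)=\sum_k x_n(a_k)=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the suboptimal actions played in the rounds $\tau<t\le T$, in order, as
$b_1,\dots,b_n$. If $b_i$ is played in round $t$, then $x_{i-1}\preceq N_{t-1}$.
By Lemma~\ref{lem:draws}, $\theta_t\in S_{b_i}'$ and
\[
\phi_{b_i}(x_{i-1})\le\ip{N_{t-1}}{D_{\theta_t}}<\lambda_t\le\lambda_T .
\]
So the list is admissible. By Lemma~\ref{lem:count}, almost surely
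$\sum_{a\ne a^*}N_T(a)\le\tau+\mathsf{C}(\log T)$ for all $T\ge1$. As $\tau$ is
almost surely finite and does not depend on $T$, we may take any $\mathsf{B}$ with
$\PP[\tau>\mathsf{B}]\le\delta$.
\end{proof}

\section{Proofs of Corollary \ref{cor:subsets} \& Proposition \ref{prop:coupled}}
\label{app:applications}

Fix a feasible point $(a_k,z_k)_{k\le K}$. If $z_k\ne0$, then \eqref{c:below}
supplies an action $j$ and a model $\vartheta_k\in S_{a_k}'$ with
$z_k-e^{(j)}\succeq0$ and $\ip{z_k-e^{(j)}}{D_{\vartheta_k}}<\lambda_T$.
Consequently, for every set $U$ of actions on which $D_{\vartheta_k}\ge d>0$,
\begin{equation}\label{eq:mass}
\sum_{a\in U}z_k(a)\le\lceil\lambda_T/d\rceil .
\end{equation}
If $z_k=0$, then \eqref{eq:mass} holds for all $U$ and all $d>0$, so we may ignore
this case below.

\begin{proof}[Proof of Corollary~\ref{cor:subsets}]
Fix an arm $i\le\mathsf{N}-M$. Let $U$ be the set of actions that contain $i$, and
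let $k$ be the last index with $a_k\in U$. The model $\vartheta_k$ agrees with $\mu$
on the arms of $a^*$. Its optimal set $a_k$ contains $i$ and omits some arm of
$a^*$, so it gives arm $i$ a mean of at least $\mu_{\mathsf{N}-M+1}$. Hence
\eqref{eq:mass} applies with $d=\mathrm{kl}(\mu_i,\mu_{\mathsf{N}-M+1})$. By
\eqref{c:freeze}, its left side equals $\sum_{r:\,i\in a_r}z_r(a_r)$. Every
suboptimal action contains some arm $i\le\mathsf{N}-M$, so summing over $i$ proves
the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupled}]
By \eqref{c:freeze}, the objective equals $\sum_a z_K(a)$. By \eqref{eq:mass} with
$k=K$, some $L$ suboptimal actions together contribute at most
$\lceil\lambda_T/\Delta\rceil$ to this sum. Each of the other $K-L$ actions $a_k$
contributes $z_K(a_k)=z_k(a_k)\le\lceil\lambda_T/\Delta\rceil$, by \eqref{eq:mass}
with $U=\{a_k\}$. Finally, $1+K-L=|\cA|-L$.
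\end{proof}

\section{Why the Printed Constraint Must Be Corrected}\label{app:printed}

This appendix is not used in the proof of Theorem~\ref{thm:main}. By the
\emph{printed problem} we mean the maximization with \eqref{c:below} replaced by
\begin{equation}\label{c:printed}
\phi_{a_k}(z_k-e^{(j)})<\lambda_T\qquad\text{for all }j\in\{1,\dots,K\}.
\end{equation}
Both examples are ordinary Bernoulli bandits with a uniform prior, and models are
written as vectors of means. They work whether or not the $a_k$ are required to
be distinct.

\medskip
\noindent{\bf The printed problem can be infeasible:} Let $\Theta$ consist of
$\theta^*=(\frac14,\frac14,\frac12)$, $(\frac34,\frac14,\frac12)$ and
$(\frac14,\frac34,\frac12)$. Then $\phi_a(z)$ depends only on $z(a)$. For the
suboptimal action $j\ne a_k$, constraints \eqref{c:above} and \eqref{c:printed}
contradict each other.

\medskip
\noindent{\bf The printed bound can fail when the problem is feasible:} Let
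$\Theta$ consist of
\begin{gather*}
\theta^*=(.5,.5,.5,.55),\qquad\psi=(.6,.1,.5,.55),\\
\chi_1=(.9,.1,.1,.55),\qquad\chi_2=(.1,.9,.1,.55),\qquad\chi_3=(.1,.1,.9,.55).
\end{gather*}
Then $D_\psi=(d,c,0,0)$ and $D_{\chi_i}=(c,c,c,0)$, where $c=\log\frac53>\frac12$
and $d=\frac12\log\frac{25}{24}<\frac1{48}$. Also $S_1'=\{\psi,\chi_1\}$,
$S_2'=\{\chi_2\}$ and $S_3'=\{\chi_3\}$. Take $\epsilon=\frac13$ and $T\ge2$, so that
$\lambda_T=2\log T$, and put $r:=\lceil\lambda_T/c\rceil$.

The point $z_1=z_2=z_3=re^{(2)}$, with any ordering of the actions, is feasible for
the printed problem. At any feasible point, \eqref{c:above} and $D_\psi(3)=0$ show
that the minimum in \eqref{c:printed} for $j=3$ is attained by some $\chi_i$. Hence
$\|z_k\|_1\le r$ for each $k$, and the value of the printed problem is at most
$3r\le12\log T+3$.

Now condition on the sequence $Q_1(\cdot)$, and let $w_n(\theta)$ be the likelihood
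ratio of $\theta$ to $\theta^*$ on its first $n$ entries. By the strong law,
$w_n(\psi)=e^{-dn+o(n)}$ and $w_n(\chi_i)=e^{-cn+o(n)}$ almost surely. Plays of $a^*$
leave the posterior unchanged. So the event $E$ that no $\chi_i$ is ever drawn has
conditional probability
\[
\prod_{n\ge0}\frac{w_n(\psi)}{w_n(\psi)+\sum_i w_n(\chi_i)},
\]
which is positive because $c>d$.

Given $Q_1(\cdot)$ and $E$, the wait from the $n$-th draw of $\psi$ to the next is
geometric, with mean at most $1+1/w_n(\psi)$. The $n$-th draw thus occurs at a time
whose conditional mean is at most $e^{dn+o(n)}$. For $n=\lfloor24\log T\rfloor$ this
mean is $o(T)$. Markov's inequality and bounded convergence give
\[
\liminf_{T\to\infty}\ \PP\big[N_T(1)\ge\lfloor24\log T\rfloor\big]\ge\PP[E]>0 .
\]
For $\delta<\PP[E]$ and any constant $\mathsf{B}$, the printed bound therefore fails
at all sufficiently large $T$.

\end{document}
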